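# Weak Identification in Factor Models with Many Weak Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what can be learned about the measurement error in one variable from $p$ other measurements of the latent factors. The model is Gaussian, with independent errors of unknown variances and $n$ observations. Let $h$ be the sum of the signal-to-noise ratios of the measurements. For one factor, with $p\to\infty$, $p=O(n)$, and $h$ bounded, we derive a closed-form power envelope for a finite, positive noise-to-signal ratio, where power is averaged over the direction of the loadings. When every loading is small, a closed-form identification-robust test attains it. Identification is weak when $h=O(n^{-1/2}+p^{1/2}n^{-3/4})$, and consistent estimation is possible above this threshold. For $p\ge\sqrt n$, the threshold is smaller by a factor of $n^{1/4}$ than the strength at which principal components become informative. For any number of factors, we give a test of an error variance that is valid in finite samples. Given well-conditioned anchor variables, it is rate-optimal in the same range of $p$ and $h$.

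## 1 Introduction

Factor models let researchers separate a latent skill or investment from the error with which it is measured (Cunha and Heckman, 2008). The separation requires several variables that load on the factor (Anderson and Rubin, 1956), and it becomes unreliable when their loadings are small. Cox (2022) characterizes this weak identification problem for one or two factors and a fixed number of variables. His reparameterizations make the robust tests of Stock and Wright (2000) and Kleibergen (2005) available for subvector hypotheses.

A natural response to weak measurements is to collect more of them. This leads to a second literature, on weak factors in high-dimensional models. There, principal components carry no information about the loadings unless the factor strength $h$ exceeds $\sqrt{p/n}$ (Baik, Ben Arous, and Péché, 2005; Paul, 2007; Onatski, 2012). Cox (2022) points out that the two problems differ: one is a loss of identification, and the other is an accumulation of noise. This paper treats them together. We ask when many weak measurements identify the parameters of a low-dimensional model, and what the best possible inference is.

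Our answer for the Gaussian one-factor model assumes $p\to\infty$, $p=O(n)$, and bounded $h$. It concerns the noise-to-signal ratio $\kappa$ of one variable, called the anchor, and it assumes that $\kappa$ is bounded away from zero and infinity. The information about $\kappa$ is governed by the root $t\in(0,1)$ of
$$\kappa(1-t)\left(h^2-\tfrac pn t\right)=t\left(h+\tfrac pn\right).$$
The number $nt^2$ acts as a concentration parameter. Theorem 2 gives the resulting bound on power, averaged over the direction of the loadings. Theorem 1 gives a test with that power when the individual loadings are small. The same test and the same formula cover weak identification, strong identification below the principal components threshold, and strong identification above it.

Three scales emerge when $p$ is proportional to $n$. The factor can be detected once $h\gg n^{-1/2}$. The parameter $\kappa$ can be estimated consistently once $h\gg n^{-1/4}$, and not before. Principal components need $h$ to exceed a positive constant. In particular, $\kappa$ is estimable at the $\sqrt n$ rate at every fixed $h>0$.

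Theorem 3 allows any number of factors. It gives a test of an error variance that is valid in finite samples for all loadings. With well-conditioned anchors, the test attains the same threshold, and its rate cannot be improved in the range of $p$ and $h$ above. We do not obtain the sharp constant for more than one factor.

Existing inference on the parameters of high-dimensional factor models, including Bai and Li (2012), Bai and Ng (2023), Choi and Yuan (2024), and Fan, Yan, and Zheng (2024), requires $h\to\infty$ when $p$ is proportional to $n$. Several of these papers allow dependent errors, which we do not. Bykhovskaya, Gorin, and Sodin (2025) use the leading eigenvalues for uniform inference on the strength of a factor. Zhu (2019) shows that an entry of the common component cannot be estimated consistently when the factor is weak. Lettau and Pelger (2020) use first moments to improve the estimation of weak factors, and the anchor plays a related role here.

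The analysis parallels work on many instruments by Bekker (1994), Chao and Swanson (2005), Chioda and Jansson (2009), and Mikusheva and Sun (2022). The difference is that instruments alone do not identify $\kappa$. The covariances among the measurements are also needed, and this produces a different threshold.

We borrow several tools. Quadratic forms related to ours are used to estimate explained variance by Dicker (2014) and Kong and Valiant (2018). Onatski, Moreira, and Hallin (2013) study likelihood ratios averaged over a sphere, and we evaluate such averages with a Gaussian representation as in Guionnet and Maïda (2005). Section 4 adds and subtracts artificial noise, as in Rasines and Young (2023), and bounds a smallest root in the manner of Guggenberger, Kleibergen, Mavroeidis, and Chen (2012).

Section 2 states the model. Section 3 treats one factor, and Section 4 treats several factors. Section 5 concludes. The Appendix contains the proofs.

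## 2 A Factor Model with Many Measurements

For $i=1,\dots,n$, we observe an $m$-vector of anchors $Y_i$ and a $p$-vector of measurements $X_i$ satisfying
$$\begin{pmatrix}Y_i\\X_i\end{pmatrix}=\begin{pmatrix}\Lambda_Y\\\Lambda_X\end{pmatrix}f_i+\epsilon_i,\qquad f_i\sim N(0,I_m),\quad\epsilon_i\sim N(0,\Phi).\tag{1}$$
All $f_i$ and $\epsilon_i$ are independent. The matrix $\Phi$ is diagonal, positive definite, and unknown. The means are zero, so sample moments are uncentered. An unknown mean can be removed at the cost of one observation.

The first anchor has variance $\omega=\beta+\phi$, where $\phi$ is its error variance. With one factor, $\beta$ is the variance of the factor in the units of the anchor, which is the weakly identified parameter in Cox (2022). The noise-to-signal ratio is $\kappa=\phi/\beta$. Let $\gamma=p/n$. All parameters may depend on $n$, while $m$ is fixed.

## 3 One Factor

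Let $\lambda_j$ and $\phi_j$ be the loading and error variance of the $j$th measurement, and let $h=\sum_{j=1}^p\lambda_j^2/\phi_j$.

**Definition 1.** A sequence of parameters is *admissible* if $p\to\infty$, $p=O(n)$, $h=O(1)$, and $\kappa$ is bounded away from zero and infinity. It has *many weak measurements* if, in addition,
$$\max_j\lambda_j^2/\phi_j=o\left(\min\{n^{-1/2},\,h+\gamma\}\right).\tag{2}$$

There is no lower bound on $h$. Under (2), any fixed set of measurements has identification strength zero in the sense of Definition 1 in Cox (2022).

For $h>0$, let $t$ be the unique root in $(0,1)$ of
$$\kappa(1-t)(h^2-\gamma t)=t(h+\gamma),\tag{3}$$
and let
$$V=2\kappa^2\left[\frac{(1+\kappa)^2}{t^2}+1-\kappa^2\right].\tag{4}$$

We now define the test of $H_0:\kappa=\kappa_0$, for a fixed $\kappa_0>0$. Let $r$ be the vector of sample correlations between $Y_i$ and $X_i$, and let $R$ be the sample correlation matrix of $X_i$. Define
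$$\hat H(x)=r'\left[(1+x)I-\frac{x}{1+\gamma x}(R-rr')\right]^{-1}r-\gamma,$$
and write $\hat H_x$ for its derivative. Put $c=h/(1+\kappa)$ and $d=\kappa c$. We show that $\hat H(x)$ estimates $c/(1-dx)$. Hence each suitable $x$ gives an estimating equation $\hat H_x(x)=\kappa\hat H(x)^2$.

It remains to choose $x$ and a standard error. For $c\ge0$ and $d=\kappa c$, let $x(c,\kappa)$ be the smallest root of
$$(d-\gamma x)(1-dx)=c(1+d)x.\tag{5}$$
At this root, define
$$u=\gamma+\frac{c(1+d)}{1-dx},\qquad\nu(c,\kappa)^2=\frac{2(u^2-d^4+c^2d^2)}{(1-dx)^4}.$$
With $\hat c=\max\{\hat H(0),0\}$ and $\hat x=x(\hat c,\kappa_0)$, the statistic is
$$T=\frac{\sqrt n\left[\hat H_x(\hat x)-\kappa_0\hat H(\hat x)^2\right]}{\nu(\hat c,\kappa_0)}.$$

**Theorem 1.** *Consider any sequence with many weak measurements.*

*(a) If $\kappa=\kappa_0$, then $T\to_dN(0,1)$.*

*(b) If $h>0$ and $\sqrt n(\kappa-\kappa_0)/\sqrt V\to\mu\in\mathbb R$, then $T\to_dN(\mu,1)$.*

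*(c) Suppose $nt^2\to\infty$. Let $\tilde x=x(\hat c,\hat H_x(0)/\hat H(0)^2)$ and $\hat\kappa=\hat H_x(\tilde x)/\hat H(\tilde x)^2$. Then $\sqrt n(\hat\kappa-\kappa)/\sqrt V\to_dN(0,1)$.*

The next theorem shows that this power cannot be improved, even if the $\phi_j$ are known. Let $\bar P(\kappa,h,\omega)$ be the law of the sample when every $\phi_j=1$ and $\lambda=(\lambda_1,\dots,\lambda_p)'$ is uniform on the sphere of radius $\sqrt h$. Let $z_{1-\alpha}$ be the standard normal quantile.

**Theorem 2.** *Consider an admissible sequence with $h>0$ and $\sqrt n(\kappa-\kappa_0)/\sqrt V\to\mu\in\mathbb R$. Suppose a sequence of tests has asymptotic level $\alpha$ under $\bar P(\kappa_0,h',\omega')$ for all sequences $h'=O(h)$ and $\omega'>0$. Then the limit superior of its power under $\bar P(\kappa,h,\omega)$ is at most*
$$\Pr\left(N(|\mu|,1)>z_{1-\alpha}\right).$$
*When $\mu=0$, the level requirement is needed only for $\omega'=\omega$.*

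**Remarks.** **3.1.** Suppose $h\log p/p=o(n^{-1/2})$. A uniformly drawn $\lambda$ has $\max_j\lambda_j^2=O(h\log p/p)$ with probability tending to one, so it satisfies (2). Theorem 2 then applies to every test that has asymptotic level $\alpha$ along null sequences with many weak measurements. The one-sided tests based on $T$ belong to this class and attain the bound. The condition on $h$ holds whenever $p\gg\sqrt n\log n$, and whenever $nt^2$ is bounded.

**3.2.** Along admissible sequences, $t\asymp h^2/(h+\gamma)$. Thus $nt^2$ is bounded if and only if
$$h=O\left(n^{-1/2}+p^{1/2}n^{-3/4}\right).$$
In this region, no valid test is consistent against a fixed alternative. If $nt^2\to0$, no valid test has average power above its level. If $nt^2\to\infty$, then $\hat\kappa$ is consistent under (2).

**3.3.** Lemmas 1 and 2 in the Appendix show that $\hat H(0)$ detects the factor once $h\gg\sqrt p/n$. Cox (2022) observes that the number of factors is identified under weaker conditions than the parameters. For $p\ge\sqrt n$, the gap between these two thresholds is a factor of $n^{1/4}$.

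**3.4.** Formula (4) has a low-dimensional interpretation. It is the classical efficiency bound for a model with the anchor and one other measurement, whose error variance is known and whose signal-to-noise ratio is $\sigma=t/[\kappa(1-t)]$. In terms of $\sigma$, equation (3) reads
$$\sigma=\frac{h^2\varrho}{\gamma+h\varrho},\qquad\varrho=\frac{\sigma+1/\kappa}{1+\sigma+1/\kappa}.$$
This is the state evolution equation for rank-one matrix estimation with side information (Rangan and Fletcher, 2012; Lesieur, Krzakala, and Zdeborová, 2017). In that literature it describes the error in recovering the factor. Here it determines an efficiency bound for a structural parameter.

**3.5.** To test $H_0:\beta=\beta_0$, replace $\kappa_0$ by $\hat\omega/\beta_0-1$, where $\hat\omega$ is the sample variance of the anchor. Also replace $c^2d^2$ by $c^4(1+2\kappa)^2$ in $\nu^2$. Theorem 1(a) continues to hold; see Section A.4. ∎

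## 4 Several Factors

We now allow any $m$ and drop Definition 1. The hypothesis is $H_0:\phi=\phi_0$, for $\phi_0>0$.

Divide the measurements into two fixed groups, $X_{(1)}$ and $X_{(2)}$, of sizes $p_1,p_2\ge m$. Divide the sample into three parts of size $N=n/3\ge2m+2$. For $k=1,2$:

1. From the first part, compute the diagonal matrix $\hat D_k$ of sample variances of $X_{(k)}$.
2. From the second part, compute the $p_k\times m$ weights $U_k=\hat D_k^{-1}N^{-1}\sum_iX_{(k)i}Y_i'$.
3. In the third part, draw independent standard normal variables $e_i$, common to both groups, and form
$$W_{(k)i}=\left(Y_{1i}+(-1)^k\sqrt{\phi_0}\,e_i,\ X_{(k)i}'U_k\right)'.$$

Under the null, the two perturbed copies of $Y_{1i}$ have independent errors. Let $\hat\rho$ be the smallest sample canonical correlation between $W_{(1)}$ and $W_{(2)}$. The test rejects if $\hat\rho^2$ exceeds the $1-\alpha$ quantile of $\mathrm{Beta}(\frac12,\frac{N-m-1}2)$.

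To describe its power, let $\Lambda_k$ be the loading matrix of $X_{(k)}$ after each variable is scaled to unit variance. Let $h_k$ be the smallest eigenvalue of $\Lambda_k'\Lambda_k$, and let $\sigma_k=h_k^2/(h_k+p_k/n)$.

**Theorem 3.** *(a) Under $H_0$, the test rejects with probability at most $\alpha$, for all loadings and error variances.*

*(b) Suppose the anchors have unit variances, $\|\Lambda_Y^{-1}\|\le L$, and $\phi_0\le1$. For each $\varepsilon>0$ there is a constant $C=C(m,L,\alpha,\varepsilon)$ such that the power is at least $1-\varepsilon$ whenever $n\ge C\log p$ and*
$$|\phi-\phi_0|\ge C\sqrt{\frac{(1+1/\sigma_1)(1+1/\sigma_2)}n}.$$

*(c) Let $p\to\infty$, $p=O(n)$, $p_1=p_2$, and $0<h=O(1)$. Fix $\phi_0\in(0,1)$, and let $\phi$ be bounded away from 0 and 1, with $\phi-\phi_0=o\big((h+\gamma)/(\sqrt n\,h^2)\big)$. For any sequence of level-$\alpha$ tests in model (1), there are alternatives with this $\phi$, unit anchor variances, bounded $\|\Lambda_Y^{-1}\|$, and $h_1\asymp h_2\asymp h$, against which the power is at most $\alpha+o(1)$.*

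**Remarks.** **4.1.** Inverting the test gives a confidence set with finite-sample coverage. Part (a) also allows $p>n$ and loading matrices of deficient rank.

**4.2.** When $h_1\asymp h_2\asymp h=O(1)$, the rates in (b) and (c) agree. The threshold in Remark 3.2 therefore applies to any number of factors. Positivity of $h_1$ and $h_2$ is the Anderson–Rubin requirement that two disjoint sets of rows of the loading matrix have full rank.

**4.3.** With one factor and two measurements, (b) gives power against fixed alternatives when $nh_1h_2$ is large. This is the measure of identification strength in Cox (2022), up to scaling. ∎

## 5 Conclusion

Many weak measurements can identify the parameters of a Gaussian factor model at strengths where principal components are uninformative. For one factor, under Definition 1 and the condition in Remark 3.1, this paper gives the power envelope and a robust test that attains it. For several factors, it gives a finite-sample test and the optimal rate for $p=O(n)$ and bounded strength. Non-Gaussian or correlated errors, lower bounds for $p\gg n$, and the sharp constant for several factors remain open.

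## Appendix

### A.1 Conventions

In Sections A.1–A.5, rescale so that $\phi_j=1$ and $\omega=1$, and take the loading of the anchor to be positive. Put
$$A=c+\gamma,\qquad c_1=c(1+d),\qquad s=1-dx.$$
Then $A\asymp h+\gamma$ and $nA\to\infty$. It suffices to argue along subsequences on which $\gamma,h,c,d,\kappa$, and $c/A$ converge. A star denotes a limit.

Equation (3) gives $t\le\kappa h/(1+\kappa h)$ and $\gamma t<h^2$. Hence $t$ is bounded away from one, and $t\asymp h^2/(h+\gamma)$. For $h>0$, substituting $t=hx$ turns (3) into (5). Thus, at $x=x(c,\kappa)$,
$$x\le\kappa,\qquad dx\le hx=t,\qquad\gamma x^2\le t,\qquad d=ux,\qquad\nu^2=Vc^4/s^4.\tag{6}$$

Dividing (5) by $A$ and solving shows that $x$ and $\nu/A$ are continuous functions of $(\kappa,c/A,A)$, including at $c=0$ and $A=0$. The ratio $\nu/A$ is bounded away from zero. If $h\to0$, then
$$dx\to0,\qquad\gamma x^2\to0,\qquad\nu^2\sim2A^2,\qquad V\sim2A^2/c^4.\tag{7}$$

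Stack the data as $y\in\mathbb R^n$ and $X=f\lambda'+E\in\mathbb R^{n\times p}$. Write $\lambda=\sqrt h\,v$ with $|v|=1$. Define
$$\hat\omega=|y|^2/n,\qquad b=\frac{X'y}{\sqrt n\,|y|},\qquad S=X'X/n-bb'.$$
Conditioning on $y$ gives
$$b\sim N\left(av,\ (I+dvv')/n\right),\qquad a=\sqrt{c\hat\omega},\qquad nS=Z'Z.\tag{8}$$
Here $Z$ has $n-1$ independent $N(0,I+dvv')$ rows and is independent of $(y,b)$. The counterpart of $\hat H$ with known error variances is
$$H(x)=b'Q_xb-\gamma,\qquad Q_x=\left[(1+x)I-\frac{x}{1+\gamma x}S\right]^{-1}.$$

Fix $x_*\ge0$ with $\gamma_*x_*^2<1$ and $d_*x_*<1$. Stochastic bounds for functions of $x$ are uniform on a thin complex neighborhood of $[0,x_*]$. The functions are analytic there. By Cauchy's formula, after shrinking the neighborhood, pointwise second-moment bounds on a common event give uniform bounds, and uniform bounds can be differentiated.

We use the standard fact that the singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie in $[\sqrt k-\sqrt l-w,\sqrt k+\sqrt l+w]$ with probability at least $1-2e^{-w^2/2}$ (Davidson and Szarek, 2001).

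### A.2 An Expansion of $H$

**Lemma 1.** *Along admissible sequences, $\|Q_x\|=O_p(1)$, $Q_x$ is positive definite for $x\in[0,x_*]$ with probability tending to one, and*
$$\sqrt n\left(H(x)-\frac cs\right)=\frac{\zeta_1}s+\zeta_2+\Delta(x)+o_p(A).\tag{9}$$
*The variables $\zeta_1/\sqrt A$, $\zeta_2/\sqrt A$, and $\Delta/A$ are asymptotically independent, centered, and Gaussian, and they are jointly asymptotically Gaussian with $\sqrt n(\hat\omega-1)$. Before scaling, the asymptotic variances of $\zeta_1$ and $\zeta_2$ are $2c^2+4c_1$ and $2\gamma$. The covariance function of $s^2\Delta$ is*
$$\Gamma(x,\bar x)=\frac{2x\bar x(c_1+\gamma s\bar s)^2}{1-\gamma x\bar x},\qquad\bar s=1-d\bar x,$$
*for real $x$ and $\bar x$.*

*Proof.* Let $\xi=v'b$, $b_\perp=b-\xi v$, and $U=(v,b_\perp/|b_\perp|)$. Let $D=\operatorname{diag}(1+d,1)$. Write $ZU=GD^{1/2}$, and let $Z_2$ be the part of $Z$ in the other $p-2$ directions. The matrices $G$ and $Z_2$ are standard Gaussian and independent of each other and of $(y,b)$. Put
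$$K=Z_2Z_2'/n,\qquad B_x=(1+x)\left[(1+x)(1+\gamma x)I-xK\right]^{-1}.$$
We have $\|K\|\le(1+\sqrt\gamma)^2+o_p(1)$ and
$$(1+x)(1+\gamma x)-x(1+\sqrt\gamma)^2=(1-\sqrt\gamma x)^2.$$
So $B_x$ is bounded with probability tending to one.

We first show that
$$k:=\operatorname{tr}B_x/n=1+O_p(1/n).\tag{10}$$
Let $k_1=\operatorname{tr}(B_xK)/n$. The definition of $B_x$ gives
$$xk_1=(1+x)[(1+\gamma x)k-1]+O(1/n).$$
For a Lipschitz vector field $F$, Gaussian integration by parts gives
$$E|\langle Z_2,F\rangle-\operatorname{div}F|^2\le E\|F\|_F^2+E\|\nabla F\|_F^2.$$
Apply this to $F=B_xZ_2$, multiplied by a Lipschitz cutoff in $\|Z_2\|/\sqrt n$. The right side is $O(n^2)$. Where the cutoff equals one,
$$\operatorname{div}F=(p-2)\operatorname{tr}B_x+\frac x{1+x}\left[\operatorname{tr}B_x\operatorname{tr}(B_xK)+\operatorname{tr}(B_x^2K)\right].$$
Hence $k_1=\gamma k+xkk_1/(1+x)+O_p(1/n)$. Eliminating $k_1$ gives
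$$(k-1)\left[1+x-x(1+\gamma x)k\right]=O_p(1/n).$$
At $k=1$ the bracket equals $1-\gamma x^2$, which is bounded away from zero. Since $k=1-1/n$ at $x=0$, continuity in $x$ proves (10).

The resolvent identity reads
$$\bar x(1+x)B_{\bar x}-x(1+\bar x)B_x=(\bar x-x)(1-\gamma x\bar x)B_xB_{\bar x}.$$
With (10) and analyticity, it gives $\operatorname{tr}(B_xB_{\bar x})/n=(1-\gamma x\bar x)^{-1}+o_p(1)$. Condition on $K$ and apply the central limit theorem for Gaussian quadratic forms. The process $\mathcal G_x=\sqrt n(G'B_xG/n-I_2)$ is asymptotically centered Gaussian, with
$$\operatorname{Cov}(\psi'\mathcal G_x\psi,\ \bar\psi'\mathcal G_{\bar x}\bar\psi)=\frac{2(\psi'\bar\psi)^2}{1-\gamma x\bar x}.$$

The Schur complement formula gives
$$U'Q_xU=\left[I_2-x(D-I_2)-n^{-1/2}xD^{1/2}\mathcal G_xD^{1/2}\right]^{-1}.\tag{11}$$
It also gives the boundedness and positivity of $Q_x$. Since $U'b=(\xi,|b_\perp|)'$, expanding (11) yields (9) with
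$$\zeta_1=\sqrt n(\xi^2-c),\qquad\zeta_2=\sqrt n(|b_\perp|^2-\gamma),\qquad\Delta=x\psi_x'\mathcal G_x\psi_x,$$
where $\psi_x=(\sqrt{c_1}/s,\sqrt\gamma)'$. In $\psi_x$ we replaced $(\xi,|b_\perp|)$ by $(\sqrt c,\sqrt\gamma)$, an error of $o_p(\sqrt A)$.

Finally, (8) gives $n|b_\perp|^2\sim\chi^2_{p-1}$ and
$$\zeta_1=c\sqrt n(\hat\omega-1)+2a\sqrt{1+d}\,g_0+O_p(n^{-1/2}).\tag{12}$$
Here $g_0\sim N(0,1)$, and $g_0$, $y$, and $b_\perp$ are independent. ∎

### A.3 Unknown Error Variances

**Lemma 2.** *With many weak measurements, $\hat H(x)-H(x)=o_p(A/\sqrt n)$.*

*Proof.* Let $\hat D$ be the diagonal part of $X'X/n$. Then
$$\hat H(x)+\gamma=b'\left[(1+x)\hat D-xS/(1+\gamma x)\right]^{-1}b.$$
Let $\mathsf L$ be diagonal with entries $\mathsf L_j=|E_j|/\sqrt n$, where $E_j$ is the $j$th column of $E$. We have $\|\mathsf L^2-I\|=O_p(\sqrt{\log n/n})$. By (2), $\|\hat D-\mathsf L^2\|=o_p(n^{-1/2})$. With $w=Q_xb$, so that $|w|=O_p(\sqrt A)$, it follows that
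$$\hat H-H=-(1+x)\sum_j(\mathsf L_j^2-1)w_j^2+o_p(A/\sqrt n).$$

Let $w^\circ$ be computed like $w$, but from $X^\circ=f\lambda'+E\mathsf L^{-1}$. Then $w^\circ$ is independent of $\mathsf L$. Replacing $X$ by $X^\circ$ changes $b$ by $O_p(\sqrt{\gamma\log n/n})$ and $S$ by $O_p(\sqrt{\log n/n})$. So $|w-w^\circ|=O_p(\sqrt{A\log n/n})$, and we may replace $w$ by $w^\circ$ in the sum. The new sum has conditional mean zero and conditional variance at most $2\|w^\circ\|_\infty^2|w^\circ|^2/n$. It remains to show that $\|w\|_\infty=o_p(\sqrt A)$.

By (11), $v'w=O_p(\sqrt c)+o_p(\sqrt A)$. By (2), $\sqrt c\,\|v\|_\infty=o(\sqrt A)$. The component of $w$ orthogonal to $v$ has a law invariant under rotations that fix $v$. Its largest entry is therefore $O_p(\sqrt{A\log p/p})$. This proves the bound for each $x$. It is uniform because $|\partial w/\partial x|=O_p(\sqrt A)$. ∎

### A.4 Proof of Theorem 1

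Let $M=\hat H_x-\kappa\hat H^2$, with the true $\kappa$. The function $c/s$ solves this equation exactly. Lemmas 1 and 2 therefore give
$$s^2\sqrt n\,M(x)=-d\zeta_1-2ds\zeta_2+\partial_x(s^2\Delta)+o_p(A).\tag{13}$$
In particular, $\sqrt nM/A$ is tight as an analytic function of $x$.

Put $g=\gamma x^2$ and $P=c_1+\gamma s^2$. Differentiating $\Gamma$ in both arguments, the asymptotic variance of (13) is
$$2c^2d^2+4d^2c_1+8d^2s^2\gamma+\frac2{1-g}\left[\left(\frac P{1-g}-2\gamma dsx\right)^2+2gd^2c_1+\frac{gP^2}{(1-g)^2}\right].\tag{14}$$
At $x=x(c,\kappa)$, the relations $d=ux$ and $c_1=s(u-\gamma)$ give
$$P=su(1-g),\qquad d^2c_1=u^2s(1-s-g),\qquad d^2\gamma=u^2g.$$
Substituting, (14) equals
$$2c^2d^2+u^2\left[\frac{4s(1-s-g)+2s^2(1-3g+4g^2)}{1-g}+8gs^2\right]=2c^2d^2+u^2(4s-2s^2)=s^4\nu^2.$$

(a) By (9) at $x=0$, $\hat c-c=O_p(\sqrt{A/n})=o_p(A)$. Hence $\hat x-x(c,\kappa_0)\to_p0$ and $\nu(\hat c,\kappa_0)/\nu(c,\kappa_0)\to_p1$. By (6), the limit of $\hat x$ is an allowed $x_*$. The result follows from (13).

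(b) If $h_*>0$, then $V$ is bounded and $\kappa\to\kappa_0$. The argument for (a) gives $\sqrt nM(\hat x)/\nu(\hat c,\kappa_0)\to_dN(0,1)$. If $h_*=0$, then $\hat x$ is bounded, with $d\hat x\to_p0$ and $\gamma\hat x^2\to_p0$. Both (14) and $\nu(\hat c,\kappa_0)^2$ are then asymptotic to $2A^2$, and the same limit holds.

The remaining part of $T$ is $\sqrt n(\kappa-\kappa_0)\hat H(\hat x)^2/\nu(\hat c,\kappa_0)$. By (6), (7), and (9), it equals
$$\mu+o_p(1)+O_p\left(|\kappa-\kappa_0|(\sqrt c+n^{-1/2})\right).$$
The last term vanishes in both cases.

(c) The assumption is equivalent to $\sqrt n\,c^2/A\to\infty$. So $\hat H=(c/s)(1+o_p(1))$, and (13) at $x=0$ shows that $\hat H_x(0)/\hat H(0)^2-\kappa\to_p0$. Thus $\tilde x-x(c,\kappa)\to_p0$. Now apply (13) and (6) to $\hat\kappa-\kappa=M(\tilde x)/\hat H(\tilde x)^2$.

For Remark 3.5, the substitution adds $-(1+\kappa)c^2\sqrt n(\hat\omega-1)$ to (13). By (12), the coefficient on $\sqrt n(\hat\omega-1)$ changes from $-\kappa c^2$ to $-(1+2\kappa)c^2$. This is the stated change in the variance. ∎

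### A.5 Proof of Theorem 2

We construct a null sequence whose log likelihood ratio with the alternative is asymptotically normal, with standard deviation at most $|\mu|$, and which is mutually contiguous with the alternative. The bound then follows from the Neyman–Pearson lemma and Le Cam's lemmas (van der Vaart, 1998, Chapter 6). We index the laws by $\vartheta=(\omega,c,d)$ and put $\tau=d/(1+d)$.

**Case 1: $h_*>0$.** Let $\vartheta_n$ be the alternative. Let $x=x(c,\kappa)$ at $\vartheta_n$, and put $z=(1+x)(1+\gamma x)/x$. We hold $x$ and $z$ fixed as $\vartheta$ varies within $O(n^{-1/2})$ of $\vartheta_n$.

*Step 1: resolvent statistics.* Let $\hat\Sigma=S+bb'$ and $G_k=b'(zI-\hat\Sigma)^{-k}b$. The Sherman–Morrison formula gives
$$1+G_1=\frac{1+\gamma x}{1-xH(x)}.$$
The denominator is $(1-t)/s+o_p(1)$, which is bounded away from zero. With Lemma 1, this shows that the eigenvalues of $zI-\hat\Sigma$ are positive and bounded away from zero and infinity, with probability tending to one.

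Differentiating in $z$ shows that $G_2$ is a smooth function of $(H,H_x)$, and that $G_3$ converges in probability. By (5), $1-xc/s=(1+\gamma x)/(1+d)$. At $(H,H_x)=(c/s,cd/s^2)$, this gives
$$G_2=\frac{xd(1+d)}{s(1+\gamma x)}.\tag{15}$$
Changes of bounded rank affect the trace of a bounded resolvent by $O(1)$. So (10) implies
$$n^{-1}\operatorname{tr}(zI-\hat\Sigma)^{-1}=\frac{\gamma x}{1+\gamma x}+O_p(1/n),\tag{16}$$
and $n^{-1}\operatorname{tr}(zI-\hat\Sigma)^{-2}$ converges in probability.

*Step 2: the averaged likelihood.* Call a factor irrelevant if it depends only on the data or only on $\vartheta$. Put $a^2=c\hat\omega/\omega$. By (8), up to irrelevant factors, the likelihood is
$$\exp\left(-\frac{n\hat\omega}{2\omega}-\frac{na^2}{2(1+d)}\right)\int\exp\left(-\tfrac12v'\mathsf Mv+\mathsf u'v\right)dv.$$
Here $\mathsf M=n\tau(zI-\hat\Sigma)$, $\mathsf u=nab/(1+d)$, and the integral is over the unit sphere. By polar coordinates, the integral is proportional to
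$$\det(\mathsf M)^{-1/2}\exp\left(\tfrac12\mathsf u'\mathsf M^{-1}\mathsf u\right)\pi_\vartheta(1),$$
where $\pi_\vartheta$ is the density of $|\mathsf v|^2$ for $\mathsf v\sim N(\mathsf M^{-1}\mathsf u,\mathsf M^{-1})$. The determinant splits into irrelevant factors.

The mean of $|\mathsf v|^2$ is
$$m_\vartheta=\frac{a^2G_2}{d^2}+\frac{\operatorname{tr}(zI-\hat\Sigma)^{-1}}{n\tau}.$$
Its variance, multiplied by $n$, is $4a^2G_3/(d^2\tau)+2\operatorname{tr}(zI-\hat\Sigma)^{-2}/(n\tau^2)$. This converges to a constant $\varsigma_0^2>0$.

The eigenvalues of $\mathsf M$ are of order $n$, and $|\mathsf M^{-1}\mathsf u|\asymp1$. Hence the standardized $|\mathsf v|^2$ is asymptotically normal. For some $\delta_0>0$, the modulus of its characteristic function at $\theta$ is at most $e^{-\delta_0\theta^2}$ for $|\theta|\le\sqrt n$, and at most $e^{-\delta_0n}(1+\delta_0\theta^2/n)^{-p/4}$ otherwise. By Fourier inversion, its density converges uniformly to the normal density.

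At $\vartheta_n$, (5), (15), and (16) show that the deterministic counterpart of $m_\vartheta$ is
$$\frac{c_1x/s+\gamma x(1+d)}{d(1+\gamma x)}=1.$$
So $\sqrt n(1-m_\vartheta)=O_p(1)$, both when $\vartheta$ and when the true parameter are within $O(n^{-1/2})$ of $\vartheta_n$. Up to irrelevant terms, the log likelihood is therefore
$$-\frac{n\hat\omega}{2\omega}+\frac{na^2(G_1-d)}{2d(1+d)}-\frac{n(1-m_\vartheta)^2}{2\varsigma_0^2}+o_p(1).\tag{17}$$

*Step 3: the least favorable null.* Define, with centering at $\vartheta_n$,
$$\mathsf Z=\sqrt n\left(\hat\omega-1,\ H(x)-c/s,\ H_x(x)-cd/s^2\right)'.$$
Let $\vartheta_n'=\vartheta_n+\delta_n/\sqrt n$ with $\delta_n\to\delta$. By Lemma 1, $\mathsf Z$ converges to $N(0,\Xi)$ under $\vartheta_n$, for some $\Xi$, and to $N(J\delta,\Xi)$ under $\vartheta_n'$. Here $J$ is the limiting Jacobian of $\vartheta\mapsto(\omega,c/s,cd/s^2)$, which is invertible.

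The parameter $\kappa$ is the third coordinate of this map divided by the square of the second. Let $\nabla$ be the limiting gradient of that ratio. The variance calculation in Section A.4 gives $\nabla'\Xi\nabla=V_*$. Choose $\delta$ so that
$$J\delta=-\mu\,\Xi\nabla/\sqrt{V_*}.$$
Then $\nabla'J\delta=\lim\sqrt n(\kappa_0-\kappa)$. We can thus adjust the last coordinate of $\delta_n$ by $o(1)$ so that $\vartheta_n'$ satisfies the null exactly. If $\mu=0$, this leaves $\omega$ unchanged.

Subtract (17) at $\vartheta_n$ from (17) at $\vartheta_n'$. The terms quadratic in $\mathsf Z$ cancel. Under both laws, the log likelihood ratio is $\ell'\mathsf Z+a_n+o_p(1)$, with the same vector $\ell$ and constants $a_n$. These constants are bounded, since a likelihood ratio cannot diverge under the law in its denominator. So the laws are mutually contiguous. Le Cam's third lemma and the Cauchy–Schwarz inequality give
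$$\ell'\Xi\ell=\ell'J\delta\le|\mu|\sqrt{\ell'\Xi\ell}.$$
The limiting standard deviation is at most $|\mu|$.

**Case 2: $h_*=0$.** Keep $\omega$ and $c$ fixed, and compare $d_1=\kappa c$ with $d_0=\kappa_0c$. By (7),
$$|d_1-d_0|\,(c/A)\sqrt{n/2}\to|\mu|.\tag{18}$$

We may assume $c^2\gtrsim A/\sqrt n$. Otherwise, increase $c$ until $\sqrt n\,c^2/A=\varepsilon$. The original pair of laws is obtained from the new pair by shrinking $X$ and adding independent Gaussian noise. The bound for the new pair, in which $|\mu|=O(\varepsilon)$, then applies to the original pair, and $\varepsilon$ is arbitrary.

*Step 1: conditioning.* Give the test the additional information $\xi=v'b$. By (8), the log likelihood ratio of $(y,b,\xi)$ is $o_p(1)$, because $d$ enters only through the variance $(1+d)/n$ of $\xi$. Let $q=\xi^2/|b|^2$ and $\bar q=1-q$. Since $nc\to\infty$ and $p\to\infty$, we have $\xi>0$, $q\sim c/A$, and $\bar q\sim\gamma/A$ in probability. It suffices to treat the conditional laws along deterministic sequences with these properties.

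Take $b/|b|$ as the first basis vector. Conditionally, $v=(\sqrt q,\sqrt{\bar q}\,w')'$ with $w$ uniform on the unit sphere in $\mathbb R^{p-1}$. Up to irrelevant terms, the log likelihood of $Z$ is
$$\tfrac n2\tau qS_{11}+\Psi(\tau),\qquad\Psi(\tau)=\log\int e^{\tau\mathcal H(w)}dw,$$
where
$$\mathcal H(w)=n\sqrt{q\bar q}\,S_{21}'w+\tfrac n2\bar q\,w'(S_{22}-I)w.$$
Let $\tau_i=d_i/(1+d_i)$. By (18), the first term contributes to the log likelihood ratio an asymptotically normal variable with standard deviation $|\mu|$. We show that $\Psi(\tau_1)-\Psi(\tau_0)$ is asymptotically constant.

*Step 2: a gradient bound.* Put $\eta=c/\sqrt A$. Then $\eta\asymp\sqrt{cq}\to0$, and $\tau\sqrt{\bar q}\lesssim\eta\sqrt\gamma$ for $\tau$ between $\tau_0$ and $\tau_1$. Let $\mathcal C$ be the set where $|S_{21}|\le C\sqrt\gamma$, $\|S_{22}-I\|\le C\sqrt\gamma$, and $\|S\|\le C$. For large $C$, it has probability tending to one under every $d$ between $d_0$ and $d_1$.

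Write $\langle\cdot\rangle$ for expectation under the density proportional to $e^{\tau\mathcal H}$. On $\mathcal C$, the spherical Hessian of $\tau\mathcal H$ is $O(\eta p)$, while the Ricci curvature of the sphere is $p-3$. The Bakry–Émery criterion (Bakry, Gentil, and Ledoux, 2014) therefore gives
$$\operatorname{Var}(F)\lesssim\langle|\nabla F|^2\rangle/p.$$
The same holds when the linear term in $\mathcal H$ is multiplied by a number in $[0,1]$. In each case $\operatorname{Cov}(w)\lesssim I/p$.

Without the linear term, $\langle w\rangle=0$ by symmetry. Interpolating gives $|\langle w\rangle|\lesssim\eta\sqrt q$. Since $pq\to\infty$,
$$\|\langle ww'\rangle\|\lesssim q,\qquad\|\langle ww'\rangle\|_F\lesssim\eta^2q+p^{-1/2}.$$

Let a dot denote the derivative with respect to $Z$ in a direction of unit Frobenius norm. Then $\|\dot S\|_F\lesssim n^{-1/2}$. The derivative of $\partial_\tau\Psi=\langle\mathcal H\rangle$ in this direction is $\langle\dot{\mathcal H}\rangle+\tau\operatorname{Cov}(\mathcal H,\dot{\mathcal H})$. The preceding bounds give
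$$|\langle\dot{\mathcal H}\rangle|\lesssim\sqrt n\,(\eta q+\bar qp^{-1/2}),\qquad\operatorname{Var}\mathcal H\lesssim n\bar q,\qquad\operatorname{Var}\dot{\mathcal H}\lesssim q\bar q/\gamma.$$
Now $\bar qp^{-1/2}/q\asymp\sqrt{\gamma/n}/c\lesssim n^{-1/4}$. Also,
$$\tau|\operatorname{Cov}(\mathcal H,\dot{\mathcal H})|\lesssim\eta\sqrt{nq}\asymp\sqrt{nc}\,q.$$
So the derivative is $o(\sqrt n\,q)$. By (18), the function $F(Z)=\Psi(\tau_1)-\Psi(\tau_0)$ has gradient $o(1)$ on $\mathcal C$.

*Step 3: concentration.* We use the rotation argument of Pisier (1986). The law of $F(Z)$ does not depend on the true $w$, so fix it. Let $\tilde Z$ be an independent copy of $Z$, and let $Z_\theta=Z\cos\theta+\tilde Z\sin\theta$ for $\theta\in[0,\pi/2]$.

The matrix $S(Z_\theta)$ is an affine combination, with bounded coefficients, of its values at $\theta=0,\pi/4,\pi/2$. After enlarging $C$, the whole path therefore lies in $\mathcal C$ with probability tending to one. Each $Z_\theta$ is independent of $\partial_\theta Z_\theta$, which is Gaussian with bounded covariance. Integrating the gradient along the path gives $F(Z)-F(\tilde Z)=o_p(1)$. Hence $F(Z)$ is a constant plus $o_p(1)$ under each law, although the constants may differ between laws.

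*Step 4: contiguity.* Steps 1–3 also apply to $d_0$ and any sequence $d$ between $d_0$ and $d_1$. Under either of these two laws, the centered log likelihood ratio is asymptotically normal along subsequences, with standard deviation at most $|\mu|$.

Suppose the total variation distance between the two laws stays away from one. Then both centering constants are bounded, and the laws are mutually contiguous. The distance is then asymptotically at most the distance $\delta_\mu<1$ between $N(0,1)$ and $N(\mu,1)$.

If the distance at $d_1$ tended to one along a subsequence, continuity in $d$ would give an intermediate $d$ at distance $(1+\delta_\mu)/2$. This is a contradiction. So the laws at $d_0$ and $d_1$ are mutually contiguous, and the log likelihood ratio converges to $N(-\mu^2/2,\mu^2)$ under the null. ∎

### A.6 Proof of Theorem 3

(a) Condition on the first two parts of the sample. The weights have full column rank almost surely, so $(W_{(1)},W_{(2)})$ is a nonsingular Gaussian vector. The errors of the two copies of $Y_1$ have covariance $\phi-\phi_0=0$. Hence the cross-covariance of $W_{(1)}$ and $W_{(2)}$ has rank at most $m$.

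Some nonzero linear combination of $W_{(2)}$ is therefore independent of $W_{(1)}$. Complete it to a basis with $m$ combinations that are independent of it. Let $v\in\mathbb R^N$ and $V_0\in\mathbb R^{N\times m}$ contain the corresponding observations. Then $v$ is spherically Gaussian and independent of $V_0$ and the data on $W_{(1)}$.

The data on $W_{(1)}$ span $m+1$ dimensions. Choose a unit vector $w$ in this span that is orthogonal to $V_0$, without using $v$. Let $\tilde v$ be the residual of $v$ on $V_0$. Then
$$\hat\rho^2\le\frac{(w'\tilde v)^2}{|\tilde v|^2}\sim\mathrm{Beta}\left(\tfrac12,\tfrac{N-m-1}2\right).$$

(b) Scale the measurements to unit variance. The $O_p$ bounds below depend only on $m$ and $L$. Since $|\phi-\phi_0|\le1$, the hypothesis implies $n\ge C^2$ and $nh_k\ge C^2$. For large $C$, all diagonal entries of $\hat D_k$ lie in $[1/2,2]$ with high probability.

In the second part of the sample, $F=N^{-1}\sum_if_iY_i'$ satisfies $\|F^{-1}\|\le2L$ with high probability. The test is unchanged if $U_k$ is multiplied on the right by $F^{-1}$. So we may take $U_k=\hat D_k^{-1}(\Lambda_k+\mathcal N_k)$. Given the factors and anchors, $\mathcal N_k$ has independent centered Gaussian rows with covariances $O_p(1/n)$.

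Let $P_k=\Lambda_k'\hat D_k^{-1}\Lambda_k$, whose eigenvalues are at least $h_k/2$. Then
$$P_k^{-1/2}U_k'\Lambda_kP_k^{-1/2}=I+O_p\left((nh_k)^{-1/2}\right),\qquad\|U_kP_k^{-1/2}\|^2=O_p\left(1+\frac{p_k}{nh_k}\right).$$
For large $C$, the first matrix is within $1/2$ of $I$ with high probability. It follows that, in the third part,
$$(U_k'\Lambda_k)^{-1}U_k'X_{(k)}=f+\eta_k,\qquad\|\operatorname{Var}(\eta_k)\|=O_p(1/\sigma_k).$$

Let $\lambda_Y'$ be the first row of $\Lambda_Y$, and let $\epsilon_1$ be the error of $Y_1$. An invertible linear map takes $W_{(k)}$ to
$$\left(\epsilon_1+(-1)^k\sqrt{\phi_0}\,e-\lambda_Y'\eta_k,\ (f+\eta_k)'\right)'.$$
These two vectors have cross-covariance $\operatorname{diag}(\phi-\phi_0,I_m)$, and their variances have norms $O_p(1+1/\sigma_k)$. With high probability, the smallest population canonical correlation is thus at least a constant times $C/\sqrt n$.

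After whitening each vector, Weyl's inequality shows that $\hat\rho$ is within $O_p(n^{-1/2})$ of this value. The critical value for $\hat\rho$ is $O(n^{-1/2})$. Taking $C$ large proves (b).

(c) Let the first factor load only on the first anchor and on half of each group, as in $\bar P(\kappa,h,1)$ with $\kappa=\phi/(1-\phi)$. Let the other factors load only on the other anchors and the remaining measurements. Give them a fixed nonsingular diagonal loading matrix on their anchors, and orthogonal loadings of strength of order $h$ in each group. This second block is independent of the first, and we keep it the same under both hypotheses.

Apply Theorem 2 to the first block, with $\kappa_0=\phi_0/(1-\phi_0)$ and $\mu=0$. The null laws may be taken with $\omega'=1$, so they satisfy $\phi=\phi_0$. The average power is at most $\alpha+o(1)$. A uniformly drawn loading vector gives $h_1\asymp h_2\asymp h$ with probability tending to one. Some such vector therefore has power at most $\alpha+o(1)$. ∎
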